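# Combining Learners with Decidable and Enumerable Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger et al. compare language learners that output decision procedures ($C$-indices) with learners that output enumerators ($W$-indices), under several memory restrictions. We ask when the strengths of *different* learners for the same class can be united in one learner.

We prove four combination laws. For example, a class is explanatorily learnable with $C$-indices if and only if one learner identifies it explanatorily with $W$-indices and another identifies it behaviorally correctly with $C$-indices. Another law needs three learners, no two of which suffice.

We then show that there are no further laws. For the 50 criteria given by five modes of data presentation, five requirements on hypotheses and two kinds of convergence, we determine the entire Venn diagram. It has exactly 88 non-empty regions.

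**Keywords:** inductive inference, characteristic indices, memory restrictions, intersections of learning criteria

## 1 Introduction

In the model of Gold (1967), a computable learner reads a listing of an unknown language and must eventually settle on a program for it. Berger et al. (2020a) study what changes when this program has to decide the language. They vary three things.

- **Memory.** The learner is transductive ($\mathbf{Td}$), iterative ($\mathbf{It}$), set-driven ($\mathbf{Sd}$), partially set-driven ($\mathbf{Psd}$) or unrestricted ($\mathbf{G}$).
- **Convergence.** This is syntactic ($\mathbf{Ex}$) or semantic ($\mathbf{Bc}$).
- **Hypotheses.** Decision procedures are required on all inputs ($\tau$), on data from target languages by a total learner ($R$), on such data by a partial learner ($P$), or only in the limit ($C$). Alternatively, enumerators suffice ($W$).

Their maps compare two criteria at a time. Suppose, however, that a class has one learner with little memory but poor hypotheses, and another with good hypotheses but unrestricted memory. Does it have a learner with both advantages? Pairwise comparisons do not answer this.

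We answer the question for every combination of these criteria. Writing $\mathbf{ItEx}_P$, for instance, for the collection of classes learnable under the corresponding three choices, we prove

$$
\begin{aligned}
\mathbf{GEx}_W\cap\mathbf{GBc}_C&=\mathbf{GEx}_C, &&\text{(L1)}\\
\mathbf{SdBc}_W\cap\mathbf{GBc}_C&=\mathbf{SdBc}_C, &&\text{(L2)}\\
\mathbf{TdBc}_W\cap\mathbf{GBc}_C&\subseteq\mathbf{ItEx}_P, &&\text{(L3)}\\
\mathbf{TdBc}_W\cap\mathbf{ItEx}_R\cap\mathbf{SdEx}_\tau&\subseteq\mathbf{ItEx}_\tau. &&\text{(L4)}
\end{aligned}
$$

In (L3), the new learner uses only legal $C$-indices on its targets, although neither given learner need do so. The laws are sensitive to their exact form. For example, the set-driven and iterative analogues of (L1) are false.

The 50 criteria collapse to the 25 in Figure 1. Our main result, Theorem 16, says that the inclusions in this figure and the four laws imply *every* valid relation built from the criteria by intersection, union and complement.

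$$
\begin{array}{l}
\mathbf{TdEx}_\tau<\mathbf{TdEx}_R<\mathbf{TdBc}_R<\mathbf{TdEx}_P<\mathbf{TdEx}_W<\mathbf{TdBc}_W\\[2pt]
\mathbf{ItEx}_\tau<\mathbf{ItEx}_R<\mathbf{ItEx}_P<\mathbf{ItEx}_C<\mathbf{ItEx}_W\\[2pt]
\mathbf{SdEx}_\tau<\mathbf{SdEx}_R<\mathbf{SdEx}_P<\mathbf{SdBc}_P<\mathbf{SdEx}_C<\{\mathbf{SdEx}_W,\mathbf{SdBc}_C\}<\mathbf{SdBc}_W\\[2pt]
\mathbf{GEx}_\tau<\mathbf{GEx}_P<\mathbf{GEx}_C<\{\mathbf{GEx}_W,\mathbf{GBc}_C\}<\mathbf{GBc}_W\\[4pt]
\hline
\mathbf{TdEx}_\tau<\mathbf{ItEx}_\tau,\quad \mathbf{TdEx}_P<\mathbf{ItEx}_R,\quad \mathbf{TdBc}_W<\mathbf{ItEx}_W\\[2pt]
\mathbf{ItEx}_x<\mathbf{SdEx}_x\ (\text{all }x),\quad \mathbf{SdBc}_P<\mathbf{GEx}_P\\[2pt]
\mathbf{SdEx}_x<\mathbf{GEx}_x\ (x=\tau,C,W),\quad \mathbf{SdBc}_x<\mathbf{GBc}_x\ (x=C,W)
\end{array}
$$

*Figure 1: The four rows of criteria and, below the line, the relations between rows. Together they generate a partial order $\le$.*

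The comparison of decision procedures and grammars as hypotheses goes back at least to Case and Lynes (1982). The closest work is that of Berger et al. (2020a) and their companion paper (2020b) on the requirement $\tau$. To our knowledge, the four laws and their completeness are new. We also need the inclusions $\mathbf{TdEx}_P\subseteq\mathbf{ItEx}_R$ and $\mathbf{SdBc}_P\subseteq\mathbf{SdEx}_C$, which are not among the theorems of Berger et al. (2020a).

Section 2 fixes notation and collects known results. Section 3 proves the laws, and Section 4 proves their completeness.

## 2 Preliminaries

### 2.1 Notation and Learning Criteria

Fix an acceptable numbering $\varphi$ and let $W_e=\operatorname{dom}(\varphi_e)$. A number $e$ is a *$C$-index*, or *legal*, if $\varphi_e$ is total and $\{0,1\}$-valued. It then describes $C_e=\{x\mid\varphi_e(x)=1\}$. For finite $D$, we let $\operatorname{ind}(D)$ be a $C$-index for $D$, computed from $D$. We put $\max\emptyset=0$.

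A *text* for $L\subseteq\mathbb N$ is an infinite sequence $T$ over $\mathbb N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. Its initial segment of length $n$ is $T[n]$. We fix uniformly computable texts $T_e$ for $W_e$ and put $W_{e,t}=\operatorname{content}(T_e[t])$. All classes in this paper consist of decidable languages.

A *learner* is a partial computable function $h$. Its hypothesis after $T[n]$ is

- $h(T[n])$ for $\mathbf G$;
- $h(\operatorname{content}(T[n]),n)$ for $\mathbf{Psd}$;
- $h(\operatorname{content}(T[n]))$ for $\mathbf{Sd}$;
- $h(p,T(n-1))$ for $\mathbf{It}$, where $p$ is the previous hypothesis and the initial hypothesis is fixed;
- the last of $h(T(0)),\dots,h(T(n-1))$ different from the symbol "?" for $\mathbf{Td}$, or "?" if there is none.

We write $h^*(\sigma)$ for the hypothesis after $\sigma$.

A learner $\mathbf{Bc}$-learns $L$ if, on each text for $L$, all its hypotheses are defined and almost all are correct. It $\mathbf{Ex}$-learns $L$ if they are also eventually constant. Requiring definedness is the usual convention (Kötzing and Palenta, 2016), and we use it in Section 4.

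The subscripts have the following meaning.

| Subscript | Requirement | Notation of Berger et al. |
|---|---|---|
| $W$ | "correct" means being a $W$-index for $L$ | $[\mathbf{Txt}\beta\delta_W]_{\mathbf{REC}}$ |
| $C$ | "correct" means being a $C$-index for $L$ | $[\mathbf{Txt}\beta\delta_C]_{\mathbf{REC}}$ |
| $P$ | as $C$, with legal hypotheses on texts for targets | $[\mathbf{Txt}\beta\mathbf{CInd}\delta_C]_{\mathbf{REC}}$ |
| $R$ | as $P$, with a total learner | $[\mathcal R\mathbf{Txt}\beta\mathbf{CInd}\delta_C]_{\mathbf{REC}}$ |
| $\tau$ | as $C$, with defined and legal hypotheses on all texts | $[\tau(\mathbf{CInd})\mathbf{Txt}\beta\delta_C]_{\mathbf{REC}}$ |

A transductive learner may always answer "?".

### 2.2 Normal Forms

If $h$ learns $L$, there is a *locking sequence* (Blum and Blum, 1975). This is a sequence $\sigma$ over $L\cup\{\#\}$ such that $h^*(\sigma\rho)$ is correct for all $\rho$ over $L\cup\{\#\}$. For $\mathbf{Ex}$, one also has $h^*(\sigma\rho)=h^*(\sigma)$.

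We describe iterative learners by finite *states*, which are padded into the hypotheses. Syntactic convergence then means convergence of the state. An iterative learner that is defined along all texts can be made total, by taking as its state the sequence of data that caused mind changes. Thus learning power never decreases along $\tau,R,P,C,W$.

Suppose a transductive learner $h$ learns $L$. Since any datum may recur infinitely often, each value of $h$ on $L\cup\{\#\}$ is "?" or a correct index for $L$. At least one value is an index, and for $\mathbf{Ex}$ all these indices coincide. If $h(\#)\ne{?}$, then $h$ learns at most one language, and such classes satisfy every criterion. We therefore assume $h(\#)={?}$ throughout. For classes of non-empty languages this is no restriction at all.

We use the following known results. Theorem numbers in parentheses refer to Berger et al. (2020a).

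**Theorem 1.** *For every subscript $x$, the following hold.*

1. $\mathbf{PsdEx}_x=\mathbf{GEx}_x$, $\ \mathbf{GEx}_R=\mathbf{GEx}_P$ *and* $\mathbf{ItEx}_x\subseteq\mathbf{SdEx}_x$ *(Theorems 2–4, extending Fulk, 1990, and Kinber and Stephan, 1995).*
2. $\mathbf{TdEx}_P=\mathbf{TdBc}_C$ *(Theorems 9 and 18).*
3. $\mathbf{PsdBc}_C=\mathbf{GBc}_C$ *(Theorem 17) and* $\mathbf{PsdBc}_W=\mathbf{GBc}_W$ *(Doskoč and Kötzing, 2020).*
4. $\mathbf{TdEx}_W\not\subseteq\mathbf{GEx}_C$, $\ \mathbf{ItEx}_C\not\subseteq\mathbf{GEx}_P$, $\ \mathbf{TdEx}_R\not\subseteq\mathbf{GEx}_\tau$, $\ \mathbf{GEx}_\tau\not\subseteq\mathbf{SdBc}_W$, $\ \mathbf{SdEx}_\tau\not\subseteq\mathbf{ItEx}_W$ *and* $\mathbf{SdBc}_C\not\subseteq\mathbf{GEx}_C$ *(Theorems 1, 8, 10–12 and 15).*

The next collapses follow by standard arguments. For $\tau$, see also Berger et al. (2020b).

**Lemma 2.** *We have $\mathbf{ItBc}_x=\mathbf{GBc}_x$ for all $x$, $\ \mathbf{SdBc}_R=\mathbf{SdBc}_P$, $\ \mathbf{TdBc}_\tau=\mathbf{TdEx}_\tau$, and $\mathbf{GBc}_x=\mathbf{GEx}_x$ for $x\in\{\tau,R,P\}$.*

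*Proof.* Let $g$ be the given learner. For the first equality, store the whole input in the state. For the second, move the computation of $g(D)$ into the conjectured program. For the third, on a datum $y$ with $g(y)\ne{?}$, output $g(z)$ for the least $z\in C_{g(y)}\cup\{y\}$ with $g(z)\neq{?}$.

For the last, it suffices by Theorem 1 to treat $\tau$ and $P$. On an input of length $t$ and content $D$, consider sequences of length at most $t$ over $D\cup\{\#\}$. Output $g(\sigma)$ for the least such $\sigma$ for which $\varphi_{g(\sigma)}$ and $\varphi_{g(\sigma\rho)}$ agree on $[0,t]$ for all such $\rho$. If there is none, output $\operatorname{ind}(\emptyset)$. Legality makes these tests terminate.

On a text for a target $L$, the chosen $\sigma$ converges to the least sequence all of whose extensions over $L\cup\{\#\}$ give equivalent hypotheses. A locking sequence has this property, and any sequence with this property gives a correct hypothesis. ∎

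Set-driven learners can be kept from overgeneralizing (Kinber and Stephan, 1995; Lange and Zeugmann, 1996). We need a version of this idea that also tolerates illegal indices.

Given a set-driven learner $g$, write $\psi_D=\varphi_{g(D)}$. Call a finite $D\subseteq L$ *good* for $L$ if $\psi_E=\chi_L$ for all finite $E$ with $D\subseteq E\subseteq L$. If $g$ $\mathbf{Bc}_C$-learns $L$, then the content of a locking sequence is good, and so are its finite supersets in $L$.

Let $c(D)$ be the following program on input $x$.

1. If $x\in D$, output $1$.
2. Compute $\psi_D$ on $[0,x]$. If $\psi_D(x)\neq1$, output $0$.
3. In parallel, compute $\psi_E$ on $[0,x]$ for all $E$ with $D\subseteq E\subseteq D\cup\{y\le x\mid\psi_D(y)=1\}$. Output $0$ as soon as a disagreement with $\psi_D$ appears. Output $1$ if all computations end in agreement.

**Lemma 3.** *If $D$ is good for $L$, then $c(D)$ is a $C$-index for $L$. If $g$ is an $\mathbf{SdBc}_\tau$-learner for $L$, then every $c(D)$ is legal, and $D\subseteq L\subseteq C_{c(D)}$ implies $C_{c(D)}=L$.*

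*Proof.* Only the last assertion is not immediate. Suppose $z\in C_{c(D)}\setminus L$. Choose a good $E\supseteq D$ and let $x=\max(\{z\}\cup(E\setminus D))$. Then $x\in C_{c(D)}\setminus D$. Since $\psi_D$ equals $1$ on $C_{c(D)}\setminus D$, the set $E$ is inspected in the accepting computation on $x$. Hence $\psi_E(z)=\psi_D(z)=1$, contradicting $\psi_E=\chi_L$. ∎

## 3 Combining Learners

By Post's theorem, enumerations of a set and of its complement yield a decision procedure. A $\mathbf{Bc}_C$-learner supplies the second enumeration once its early hypotheses are discarded. If too few are discarded, the resulting procedure is still total, and it errs only on positive data.

**Lemma 4.** *Let $\mathcal L\in\mathbf{GBc}_C$. There is a total computable $r$ such that, whenever $W_e=L\in\mathcal L$, all $r(e,s)$ are legal,*
$$C_{r(e,0)}\subseteq C_{r(e,1)}\subseteq\dots\subseteq L,$$
*and $C_{r(e,s)}=L$ for almost all $s$.*

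*Proof.* Let $g$ learn $\mathcal L$. On input $x$, the program $r(e,s)$ searches for the least $t\ge s$ such that

- (i) $x\in W_{e,t}$, or
- (ii) for some $n\in[s,t]$, the computation of $\varphi_{g(T_e[n])}(x)$ yields $0$ within $t$ steps.

It outputs $1$ if (i) holds for this $t$, and $0$ otherwise.

Let $W_e=L\in\mathcal L$. The search ends by (i) at the latest if $x\in L$, and by (ii) if $x\notin L$. Only members of $L$ are accepted. Raising $s$ can only delay (ii), so accepted numbers stay accepted. If all $g(T_e[n])$ with $n\ge s$ are correct, then (ii) never holds for $x\in L$. ∎

Errors on positive data can be detected, which gives (L1).

**Theorem 5.** $\mathbf{GEx}_W\cap\mathbf{GBc}_C=\mathbf{GEx}_C$.

*Proof.* The inclusion $\supseteq$ is clear. Conversely, let $f$ be a $\mathbf{GEx}_W$-learner for $\mathcal L\in\mathbf{GBc}_C$. On input $\sigma$, put $e=f(\sigma)$. Output $r(e,s)$ for the least $s$ such that this program rejects no element of $W_{e,|\sigma|}$ within $|\sigma|$ steps. The value $s=|\sigma|$ always qualifies.

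On a text for $L\in\mathcal L$, the index $e$ converges to a $W$-index for $L$. By Lemma 4, $s$ then converges to the least number with $C_{r(e,s)}=L$. ∎

A similar race works for set-driven learners if the data may be written into the hypothesis. This gives (L2).

**Theorem 6.** $\mathbf{SdBc}_W\cap\mathbf{GBc}_C=\mathbf{SdBc}_C$.

*Proof.* Again $\supseteq$ is clear. Let $f$ be an $\mathbf{SdBc}_W$-learner for $\mathcal L$ and, by Theorem 1, let $g$ be a $\mathbf{PsdBc}_C$-learner for it. The program $h(D)$ accepts each $x\in D$. For other $x$, it searches in parallel for

- evidence that $x\in W_{f(D)}$, whereupon it accepts;
- some $t\ge2|D|$ with $\varphi_{g(D,t)}(x)=0$, whereupon it rejects.

Let $L\in\mathcal L$ be finite. Then $W_{f(L)}=L$, and $g(L,t)$ is correct for large $t$. So $h(L)$ decides $L$.

Let $L\in\mathcal L$ be infinite, and let $\sigma$ be a locking sequence for $g$ on $L$. On any text for $L$, the content $D$ eventually satisfies $W_{f(D)}=L$, $\operatorname{content}(\sigma)\subseteq D$ and $|D|\ge|\sigma|$. For each $t\ge2|D|$, the sequence $\sigma$ then has an extension of length $t$ and content $D$, so $g(D,t)$ is correct. Hence $h(D)$ decides $L$. ∎

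A transductive learner never offers a wrong index. An iterative learner can therefore climb the chain of Lemma 4 without losing earlier data. This gives (L3).

**Theorem 7.** $\mathbf{TdBc}_W\cap\mathbf{GBc}_C\subseteq\mathbf{ItEx}_P$.

*Proof.* Let $f$ be the transductive learner. The new learner stores the set $D$ of all data and conjectures $\operatorname{ind}(D)$ until it receives an $x$ with $f(x)=e\ne{?}$. It then moves to the state $(e,s)$, where $s$ is least with $D\cup\{x\}\subseteq C_{r(e,s)}$.

In state $(e,s)$ it conjectures $r(e,s)$. On a number $y$, it replaces $s$ by the least $s'\ge s$ with $y\in C_{r(e,s')}$.

On a text for a target $L$, the move takes place and $W_e=L$. By Lemma 4, all searches terminate, all hypotheses are legal and $s$ stays bounded. The sets $C_{r(e,s)}$ increase, so the final one contains every datum. It is also contained in $L$, and so equals $L$. ∎

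The next proof introduces the first phase of the learner for (L4).

**Theorem 8.** $\mathbf{TdEx}_P\subseteq\mathbf{ItEx}_R$.

*Proof.* Let $f$ be the transductive learner. Store the set $D$ of all data. After each datum, run $f$ for $|D|$ steps on each element of $D$. Conjecture $\operatorname{ind}(D)$ until this produces an index $e$, and then conjecture $e$ forever.

This learner is total. On a text for a target $L$, any index $e$ found is correct. If none is found, then $L$ is finite and the learner converges to $\operatorname{ind}(L)$. ∎

In (L4), each given learner has its own task. The set-driven learner provides safe hypotheses. The transductive learner provides an enumeration of the target, which bounds the size of forgotten data that may matter later. The iterative learner recovers the data below this bound.

**Theorem 9.** $\mathbf{TdBc}_W\cap\mathbf{ItEx}_R\cap\mathbf{SdEx}_\tau\subseteq\mathbf{ItEx}_\tau$.

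*Proof.* Let $f$, $u$ and $g$ be learners for $\mathcal L$ of the three respective types. Obtain $c$ from $g$ as in Lemma 3.

For each $e$, define *revision times*. Let $t_0=0$, and let $t_{k+1}$ be the least $t>t_k$, if any, with $W_{e,t}\not\subseteq C_{c(W_{e,t_k})}$. Let $m(e,t)$ be the largest revision time that is at most $t$, and put
$$H(e,t)=c(W_{e,m(e,t)}).$$
Both $m$ and $H$ are total computable, and all values of $H$ are legal.

Suppose $W_e=L\in\mathcal L$. Then $W_{e,t}$ is good for large $t$, so there is a last revision time $m^*$. As no revision follows it, $L\subseteq C_{H(e,m^*)}$. By Lemma 3,
$$H(e,t)=H(e,m^*)\text{ is a $C$-index for }L\qquad\text{for all }t\ge m^*.\tag{1}$$

The new learner always simulates $u$ and stores its current hypothesis $q$. In the first phase, it stores the data $D$, conjectures $\operatorname{ind}(D)$ and runs $f$ as in Theorem 8. When an index $e$ is found, it enters the second phase with clock $t=0$ and bound $b=\max D$.

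In the second phase, the state is $(q,e,t,b)$ and the conjecture is $H(e,t)$. On a datum $x$, the learner updates $q$ and performs two steps.

- **Step A.** If $x$ is a number and either $x\notin C_{H(e,t)}$ or $m(e,x)>t$, replace $b$ by $\max(b,x)$.
- **Step B.** Test whether $t\ge b$ and, for all $y\le\max(b,m(e,t))$, the computation $\varphi_q(y)$ yields $\varphi_{H(e,t)}(y)$ within $t$ steps. If the test fails, increase $t$ by one.

This learner is total, and all its hypotheses are legal.

Consider a text for $L\in\mathcal L$. The component $q$ converges to a $C$-index for $L$. If the first phase never ends, then $L$ is finite and is learned. Otherwise $W_e=L$.

*The state converges.* Suppose $t$ is unbounded. Once $t\ge m^*$, Step A no longer changes $b$, by (1). Eventually $q$, $b$, $m(e,t)$ and $H(e,t)$ are constant, and both $q$ and $H(e,t)$ decide $L$. The test in Step B then succeeds for all large $t$, a contradiction. So $t$ converges. The test eventually always succeeds, so $b\le t$ and $b$ converges too.

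*The limit is correct.* Let $(q,e,t,b)$ be the final state. By (1), it suffices to refute $t<m^*$. In that case another revision follows $m(e,t)$, so there is a $y\in L\setminus C_{H(e,t)}$. Since $q$ decides $L$ and the test succeeds, we have $y>b$ and $y>m(e,t)$.

As $y>b$, the number $y$ was presented in the second phase, at some clock value $t'\le t$, and the condition of Step A failed. Thus $y\in C_{H(e,t')}$ and
$$m(e,t)\le m(e,y)\le t'\le t.$$
Therefore $m(e,t')=m(e,t)$ and $H(e,t')=H(e,t)$. This contradicts the choice of $y$. ∎

Finally, a set-driven learner can give up the legality of intermediate hypotheses in exchange for syntactic convergence. The equality for $\tau$ comes with the same proof; compare Berger et al. (2020b).

**Theorem 10.** $\mathbf{SdBc}_P\subseteq\mathbf{SdEx}_C$ *and* $\mathbf{SdBc}_\tau=\mathbf{SdEx}_\tau$.

*Proof.* Let $g$ be the given learner, with $\psi$ and $c$ as in Lemma 3. Put $h(D)=c(D')$, where $D'\subseteq D$ has the least code such that $\psi_E$ agrees with $\psi_{D'}$ on $[0,\max D]$ whenever $D'\subseteq E\subseteq D$.

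On subsets of targets, this test terminates and $D'=D$ passes it. If $g$ is a $\tau$-learner, then $h$ is total and has only legal values.

*Case 1: the target $L$ is infinite.* A good set passes once it is contained in $D$. If $D'$ is not good, there is a finite $E$ with $D'\subseteq E\subseteq L$ and $\psi_E\ne\psi_{D'}$, so $D'$ eventually always fails. Hence $h$ converges to $c(D')$ for the least good $D'$, which is correct.

*Case 2: the target is a finite set $D$.* Then $\psi_D=\chi_D$, and the chosen $\psi_{D'}$ agrees with $\chi_D$ on $[0,\max D]$. On $x\le\max D$, the program $c(D')$ inspects only subsets of $D$, finds no disagreement and outputs $\chi_D(x)$. On $x>\max D$, it either rejects in its second step or inspects $E=D$. In the latter case there is a disagreement at $x$, so it rejects as well. ∎

Theorem 1, Lemma 2 and Theorem 10 show that each of the 50 criteria equals one in Figure 1. The inclusions $\mathbf{TdEx}_\tau\subseteq\mathbf{ItEx}_\tau$ and $\mathbf{TdBc}_W\subseteq\mathbf{ItEx}_W$ follow by keeping the first index that the transductive learner offers. All other relations in the figure are trivial or follow from the results above. Thus $I\le J$ implies $I\subseteq J$.

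## 4 Learners That Cannot Be Combined

We now show that no law is missing. From here on, "criterion" refers to Figure 1, and all languages are non-empty. Removing $\emptyset$ from a class does not affect membership in a non-transductive criterion, since a learner can conjecture $\emptyset$ until the first number appears. So the separations in Theorem 1 remain valid.

The *sum* of classes $\mathcal L_i$ consists of all languages $\{\langle i,x\rangle\mid x\in L\}$ with $L\in\mathcal L_i$. Sums allow us to defeat one learner at a time.

**Lemma 11.**

1. *A finite sum satisfies a criterion if and only if each summand does.*
2. *Suppose that each program for a learner $h$ is assigned a class $\mathcal L_h$ for which $h$ is not a $J$-learner. Suppose also that $I_1$-, …, $I_k$-learners for $\mathcal L_h$ can be computed from that program. Then $I_1\cap\dots\cap I_k\not\subseteq J$.*

*Proof.* Uniformly given learners for the summands yield a learner for the sum. It reads $i$ from the first number presented (from the least number for $\mathbf{Sd}$, and the current one for $\mathbf{Td}$). It runs the $i$-th learner on the data with first component $i$ and translates the hypotheses.

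Conversely, a learner for the sum effectively yields its *$i$-th restriction*, a learner for $\mathcal L_i$. This replaces each datum $x$ by $\langle i,x\rangle$ and each hypothesis by an index for its $i$-th section. In the iterative case, it keeps the original hypothesis as its state. Both translations preserve totality and legality, which proves the first part.

For the second part, let $h_i$ be the $i$-th restriction of $\varphi_i$. The sum of the classes $\mathcal L_{h_i}$ satisfies $I_1,\dots,I_k$. If $\varphi_i$ were a $J$-learner for it, then $h_i$ would be one for $\mathcal L_{h_i}$. ∎

We use the second part in the next four theorems. If $h$ violates the global requirement of an $R$- or $\tau$-criterion $J$, we may take $\mathcal L_h=\emptyset$.

Transductive learners gain nothing from the existence of learners with more memory.

**Theorem 12.** *If $J<I$ are consecutive criteria in the transductive row, then $I\cap\mathbf{ItEx}_\tau\not\subseteq J$. Moreover, $\mathbf{ItEx}_\tau\not\subseteq\mathbf{TdBc}_W$.*

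*Proof.* All classes below consist of finite sets and so lie in $\mathbf{ItEx}_\tau$. The class $\{\{0\},\{0,1\}\}$ proves the last assertion, because $h(0)$ would have to describe both languages.

*Case 1: $J=\mathbf{TdEx}_P$.* Let $L=\{0,1\}$ if $h(0)$ is a number $p$ with $\varphi_p(1)=0$, and let $L=\{0\}$ otherwise. Then $h$ does not learn $L$ with $C$-indices. A $W$-index for $L$ is computable from $h$, giving a $\mathbf{TdEx}_W$-learner for $\mathcal L_h=\{L\}$.

*Case 2: $J=\mathbf{TdEx}_\tau$.* Use the same class, but make it empty if $h(0)$ or $\varphi_p(1)$ diverges. Our total learner outputs, on every number, one program that performs these computations and then decides $L$.

*Case 3: $J=\mathbf{TdEx}_R$.* If $h(0)$ or $h(1)$ diverges, the class is empty. If they are distinct numbers, let $\mathcal L_h=\{\{0,1\}\}$. Otherwise let $\mathcal L_h=\{\{0\},\{1\}\}$. In each case $h$ fails. Our $\mathbf{TdBc}_R$-learner outputs on $x$ a program that computes $h(0)$ and $h(1)$ and then decides the member of $\mathcal L_h$ containing $x$. This is the construction in Theorem 7 of Berger et al. (2020a).

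*Case 4: $J=\mathbf{TdBc}_R$.* If $h(0)$ diverges, the class is empty. If $h(0)={?}$, let $\mathcal L_h=\{\{0\}\}$. Otherwise let $\mathcal L_h=\{\{0,1\},\{0,2\}\}$. Again $h$ fails. Our $\mathbf{TdEx}_P$-learner first computes $h(0)$. If this is "?", it outputs $\operatorname{ind}(\{0\})$. Otherwise it outputs "?" on $0$ and $\operatorname{ind}(\{0,x\})$ on $x\ne0$. ∎

The remaining constructions build on the mind-change and locking arguments in Theorems 5, 6, 11 and 12 of Berger et al. (2020a). The additional task is to keep each class learnable in several ways at once.

Partition $\mathbb N$ into three decidable sets, each effectively and injectively indexed:

- the set $A=\{a_0<a_1<\dots\}$;
- *markers* $m_\sigma$, one for each finite sequence $\sigma$ over $A\cup\{\#\}$;
- *labels* $\ell_F$, one for each finite set $F$ of non-labels.

Let $\mathcal F$ be the class of all sets $F\cup\{\ell_F\}$. A learner for $\mathcal F$ must be defined on all label-free data. If it is a $P$-learner, its hypotheses there must also be legal.

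On the other hand, a *total* $\mathbf{ItEx}_C$-, $\mathbf{ItEx}_W$- or $\mathbf{SdBc}_C$-learner for a label-free class extends effectively to the union of that class with $\mathcal F$. On seeing $\ell_F$, it switches permanently to $\operatorname{ind}(F\cup\{\ell_F\})$.

**Theorem 13.** *We have*

- (a) $\mathbf{ItEx}_R\cap\mathbf{SdEx}_\tau\not\subseteq\mathbf{ItEx}_\tau$;
- (b) $\mathbf{ItEx}_C\cap\mathbf{SdEx}_\tau\not\subseteq\mathbf{ItEx}_P$;
- (c) $\mathbf{TdEx}_W\cap\mathbf{SdEx}_\tau\not\subseteq\mathbf{ItEx}_R$;
- (d) $\mathbf{ItEx}_W\cap\mathbf{SdEx}_\tau\not\subseteq\mathbf{ItEx}_C$.

*Proof.* Each language used is $A$ or a finite set not contained in $A$. All of them are learned by the $\mathbf{SdEx}_\tau$-learner that conjectures $A$ if $D\subseteq A$, and $D$ otherwise.

Let $h$ be iterative. To *settle* $h$ on $\rho$ means to search for the first $k$ with $h^*(\rho\#^k)=h^*(\rho\#^{k+1})$. If the search ends, the common value is the limit of $h$ on $\rho\#^\infty$. Otherwise $h$ fails on this text.

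*(a) and (b).* For each sequence $\sigma$ over $A\cup\{\#\}$, settle $h$ on $\sigma m_\sigma$. If this ends with value $v$, let $n$ be least such that it ends within $n$ steps and $a_n\notin\operatorname{content}(\sigma)$.

Define a program $p(\sigma)$ as follows. It accepts $\operatorname{content}(\sigma)\cup\{m_\sigma\}$. On $a_n$, if $n$ exists, it computes $\varphi_v(a_n)$, accepting if the result is $0$ and rejecting on any other result. It rejects all other inputs. This is effective, since $j$ steps of the search show whether $j=n$.

Let $\mathcal L_h$ consist of $A$ and all $C_{p(\sigma)}$ with $p(\sigma)$ legal. An $\mathbf{ItEx}_R$-learner conjectures $A$ until it sees a marker $m_\sigma$, and then conjectures $p(\sigma)$ forever. For (b), add $\mathcal F$.

Suppose $h$ learns the class in the respective sense. Then it is defined and legal on all label-free data. Let $\sigma$ be a locking sequence for $h$ on $A$. The program $p(\sigma)$ is legal, so $L=C_{p(\sigma)}$ is a target.

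If settling does not end, $h$ fails on the text $\sigma m_\sigma\#^\infty$ for $L$. Otherwise, since $h^*(\sigma a_n)=h^*(\sigma)$, it converges to $v$ on both $\sigma m_\sigma\#^\infty$ and $\sigma a_nm_\sigma\#^\infty$. One of these is a text for $L$, but $v$ is wrong at $a_n$.

*(c) and (d).* Let $\sigma_n=a_0\dots a_{n-1}$ and fix a marker $m$. Enumerate a language $L$ as follows. For $n=0,1,\dots$, compare $h^*(\sigma_n)$ and $h^*(\sigma_{n+1})$. If they differ, enumerate $a_n$ and continue. If they agree, leave the loop, enumerate $m$ and settle $h$ on $\sigma_nm$. If this gives a value $v$ with $\varphi_v(a_n)=0$, enumerate $a_n$ as well.

Let $\mathcal L_h=\{L\}$, unless a comparison diverges, in which case the class is empty. A fixed $W$-index for $L$ gives a $\mathbf{TdEx}_W$-learner and a total $\mathbf{ItEx}_W$-learner. For (d), add $\mathcal F$.

If $h$ learns the class in the respective sense, no comparison diverges. If the loop runs forever, $h$ does not converge on the ascending text for $L=A$. If settling does not end, $h$ fails on the text $\sigma_nm\#^\infty$ for $L$. Otherwise $h$ converges to $v$ on both $\sigma_nm\#^\infty$ and $\sigma_{n+1}m\#^\infty$. One of these is a text for $L$, and $\varphi_v(a_n)\ne\chi_L(a_n)$. ∎

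For set-driven learners we use procedures that run in *rounds* $n=0,1,\dots$. A round may *continue* to the next one, *stop* the procedure, or *hang* in a divergent computation.

**Theorem 14.** *We have*

- (a) $\mathbf{TdEx}_R\cap\mathbf{GEx}_\tau\not\subseteq\mathbf{SdEx}_\tau$;
- (b) $\mathbf{ItEx}_C\cap\mathbf{GEx}_\tau\not\subseteq\mathbf{SdBc}_P$;
- (c) $\mathbf{TdEx}_W\cap\mathbf{GEx}_\tau\not\subseteq\mathbf{SdEx}_R$;
- (d) $\mathbf{ItEx}_W\cap\mathbf{GEx}_\tau\not\subseteq\mathbf{SdEx}_C$;
- (e) $\mathbf{SdBc}_C\cap\mathbf{GEx}_\tau\not\subseteq\mathbf{SdEx}_W$.

*Proof.* Let $D_n=\{a_0,\dots,a_n\}$. In each part, the label-free part of $\mathcal L_h$ is $\{A\}$ if all rounds continue, and is empty if a round hangs. If a round stops, it consists of finite sets specified below. In (b), (d) and (e), we add $\mathcal F$.

A $\mathbf{GEx}_\tau$-learner conjectures $A$ on $\sigma$, unless $\sigma$ contains a label or the procedure stops within $|\sigma|$ steps. In those cases it conjectures $\operatorname{content}(\sigma)$.

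*(a) and (b).* Round $n$ computes $\varphi_{h(D_n)}(a_{n+1})$. It continues if the result is $0$. Otherwise it stops, with $D_n$ as the only label-free target.

Consider the program that rejects all numbers outside $A$ and, on $a_n$, runs the rounds before $n$. It accepts if they all continue and rejects if one stops. This program decides the label-free target whenever there is one, so a constant conjecture gives the required learners.

If a round hangs, $h(D_n)$ is undefined or illegal, which is forbidden in both parts. If round $n$ stops, $h(D_n)$ is wrong for $D_n$. If all rounds continue, every $h(D_n)$ is wrong for $A$.

*(c), (d) and (e).* Round $n$ compares $h(D_n)$ and $h(D_{n+1})$. It continues if they differ and stops if they have a common value $v$. If a round hangs, $h$ is undefined on label-free data, which is forbidden in all three parts. If all rounds continue, $h$ does not converge on the ascending text for $A$.

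For (c) and (d), the target after a stop is $D_{n+1}$ if $\varphi_v(a_{n+1})=0$, and $D_n$ otherwise. In both cases $v$ is not a $C$-index for it. A $W$-index for the label-free target, if there is one, is computable from $h$. This gives the required learners.

For (e), both $D_n$ and $D_{n+1}$ are targets after a stop, so $h$ fails. On $D\subseteq A$ with maximum $a_k$, our total $\mathbf{SdBc}_C$-learner outputs a program that first runs rounds $0,\dots,k$. It decides $A$ if they all continue, and $D$ if one stops. This learns the label-free targets in every case. ∎

The last separation shows that the loss of legality in Theorem 10 cannot be avoided, even with two further learners at hand.

**Theorem 15.** $\mathbf{ItEx}_C\cap\mathbf{SdBc}_P\cap\mathbf{GEx}_\tau\not\subseteq\mathbf{SdEx}_P$.

*Proof.* Given a set-driven $h$, we choose elements $b_0<b_1<\dots$ of $A$. Let $b_0=a_0$ and write $E_n=\{b_0,\dots,b_n\}$.

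Round $n$ first computes $v_n=h(E_n)$. It then chooses $b_{n+1}$ larger than $b_n$ and larger than the number of steps used so far. If $n=0$ or $v_n\ne v_{n-1}$, it continues. Otherwise it computes $\varphi_{v_n}(b_{n+1})$, continuing if the result is $0$ and stopping on any other result.

Let $B$ be the set of all $b_n$ ever chosen. Because of the step bound, a $C$-index for $B$ is computable from $h$, whatever the outcome. Define $\mathcal L_h$ by the following table.

| Outcome | Only target | Why $h$ is not an $\mathbf{SdEx}_P$-learner |
|---|---|---|
| All rounds continue | $B$ | A limit of the $v_n$ would reject almost all $b_n$. |
| $h(E_n)$ diverges | $B=E_n$ | $h$ is undefined on the target. |
| $\varphi_{v_n}(b_{n+1})$ diverges | $E_{n-1}\cup\{\ell_{E_{n-1}}\}$ | $h(E_{n-1})=v_n$ is illegal. |
| Round $n$ stops | $E_n$ | $v_n$ is wrong at $b_{n+1}$. |

All three of our learners switch to $\operatorname{ind}(F\cup\{\ell_F\})$ on seeing a label $\ell_F$. We describe them on label-free data.

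The $\mathbf{GEx}_\tau$-learner conjectures $B$ until it observes a stop. Afterwards it conjectures the content of its input.

The $\mathbf{ItEx}_C$-learner outputs one fixed program. This rejects numbers outside $B$ and accepts $b_0$. On $b_{n+1}$ it waits for round $n$ to end, accepting if the round continues and rejecting if it stops. It decides the target in the first, second and fourth outcomes.

The $\mathbf{SdBc}_P$-learner outputs on $D$ a program that decides $B$, with one exception. If the input is some $b_{n+1}$ and $D=E_n$, it waits for round $n$ to end, accepting if the round continues and rejecting if it stops.

In the first two outcomes, all these programs decide $B$. In the fourth, all are legal and the one for $E_n$ decides $E_n$. In the third, only the program for $D=E_n$ is illegal, and $E_n$ is not a subset of the target. ∎

We can now determine the Venn diagram. Call a set $X$ of criteria *admissible* if it is upward closed under $\le$ and, for each of (L1)–(L4), contains the right-hand side whenever it contains all criteria on the left.

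**Theorem 16.** *There is a class satisfying exactly the criteria in $X$ if and only if $X$ is admissible. There are exactly 88 admissible sets, including the empty set.*

*Proof.* Necessity was shown in Section 3. Let $X$ be admissible. For each maximal criterion $J$ outside $X$, we find a class that satisfies all of $X$ but not $J$. By Lemma 11, the sum of these finitely many classes satisfies exactly $X$. If there is no such $J$, the empty class will do.

Every criterion strictly above $J$ lies in $X$. In particular, $\mathbf{GBc}_C\in X$ whenever $J<\mathbf{GBc}_C$. In the following cases, the laws therefore give a second criterion $J'\notin X$.

- If $J=\mathbf{GEx}_C$, then $J'=\mathbf{GEx}_W$, by (L1).
- If $J=\mathbf{SdBc}_C$, then $J'=\mathbf{SdBc}_W$, by (L2).
- If $J$ is $\mathbf{ItEx}_P$, $\mathbf{ItEx}_C$, $\mathbf{SdEx}_P$, $\mathbf{SdBc}_P$, $\mathbf{SdEx}_C$ or $\mathbf{GEx}_P$, then $\mathbf{ItEx}_P\notin X$. So $J'=\mathbf{TdBc}_W$, by (L3).
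- If $J=\mathbf{ItEx}_\tau$, then $\mathbf{ItEx}_R,\mathbf{SdEx}_\tau\in X$. So $J'=\mathbf{TdBc}_W$, by (L4).

In all other cases put $J'=J$. Delete from Figure 1 all criteria that are $\le J$ or $\le J'$. What remains contains $X$. The table lists its minimal elements and names a class that satisfies all of them but not $J$.

| $J$ | Minimal remaining criteria | Witness |
|---|---|---|
| transductive, below $\mathbf{TdBc}_W$ | successor of $J$ in its row, $\mathbf{ItEx}_\tau$ | Theorem 12 |
| $\mathbf{TdBc}_W$ | $\mathbf{ItEx}_\tau$ | Theorem 12 |
| $\mathbf{ItEx}_\tau$ | $\mathbf{ItEx}_R,\ \mathbf{SdEx}_\tau$ | Theorem 13(a) |
| $\mathbf{ItEx}_R$ | $\mathbf{TdEx}_W,\ \mathbf{ItEx}_P,\ \mathbf{SdEx}_\tau$ | Theorem 13(c) and (L3) |
| $\mathbf{ItEx}_P$ | $\mathbf{ItEx}_C,\ \mathbf{SdEx}_\tau$ | Theorem 13(b) |
| $\mathbf{ItEx}_C$ | $\mathbf{ItEx}_W,\ \mathbf{SdEx}_\tau$ | Theorem 13(d) |
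| $\mathbf{ItEx}_W$ | $\mathbf{SdEx}_\tau$ | Theorem 1 |
| $\mathbf{SdEx}_\tau$ | $\mathbf{TdEx}_R,\ \mathbf{GEx}_\tau$ | Theorem 14(a) |
| $\mathbf{SdEx}_R$ | $\mathbf{TdEx}_W,\ \mathbf{ItEx}_P,\ \mathbf{GEx}_\tau$ | Theorem 14(c) and (L3) |
| $\mathbf{SdEx}_P$ | $\mathbf{ItEx}_C,\ \mathbf{SdBc}_P,\ \mathbf{GEx}_\tau$ | Theorem 15 |
| $\mathbf{SdBc}_P$ | $\mathbf{ItEx}_C,\ \mathbf{GEx}_\tau$ | Theorem 14(b) |
| $\mathbf{SdEx}_C$ | $\mathbf{ItEx}_W,\ \mathbf{SdBc}_C,\ \mathbf{GEx}_\tau$ | Theorem 14(d) and (L2) |
| $\mathbf{SdEx}_W$ | $\mathbf{SdBc}_C,\ \mathbf{GEx}_\tau$ | Theorem 14(e) |
| $\mathbf{SdBc}_C$ or $\mathbf{SdBc}_W$ | $\mathbf{GEx}_\tau$ | Theorem 1 |
| $\mathbf{GEx}_\tau$ | $\mathbf{TdEx}_R$ | Theorem 1 |
| $\mathbf{GEx}_P$ | $\mathbf{ItEx}_C$ | Theorem 1 |
| $\mathbf{GEx}_C$ or $\mathbf{GEx}_W$ | $\mathbf{SdBc}_C$ | Theorem 1 and (L1) |
| $\mathbf{GBc}_C$ | $\mathbf{TdEx}_W$ | Theorem 1 and (L1) |
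| $\mathbf{GBc}_W$ | none | $\mathbb N$ and all non-empty finite sets |

The last class is Gold's example. A learner with a locking sequence for $\mathbb N$ fails on all finite supersets of its content. This proves the characterization.

It remains to count. If $\mathbf{GBc}_C\notin X$, then $X$ is an arbitrary upward closed subset of
$$\mathbf{TdEx}_W<\mathbf{TdBc}_W<\mathbf{ItEx}_W<\mathbf{SdEx}_W<\{\mathbf{SdBc}_W,\mathbf{GEx}_W\}<\mathbf{GBc}_W.$$
There are nine of these.

Now let $\mathbf{GBc}_C\in X$. By (L1), the $\mathbf G$-row of $X$ starts at $\mathbf{GEx}_\tau$, $\mathbf{GEx}_P$, $\mathbf{GEx}_C$ or $\mathbf{GBc}_C$. The number of choices for the $\mathbf{Td}$-row depends on the $\mathbf{It}$-row:

- one, if the $\mathbf{It}$-row is empty or starts at $W$ or $C$;
- three, if it starts at $P$;
- six, if it starts at $R$, reduced to one if $\mathbf{SdEx}_\tau\in X$;
- seven, if it starts at $\tau$.

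By (L2), the $\mathbf{Sd}$-row is determined by its leftmost member in the following table.

| $\mathbf{Sd}$-row | $\mathbf{Ex}_\tau$ | $\mathbf{Ex}_R$ | $\mathbf{Ex}_P$ | $\mathbf{Bc}_P$ | $\mathbf{Ex}_C$ | $\mathbf{Ex}_W$ | $\mathbf{Bc}_C$ | empty |
|---|---|---|---|---|---|---|---|---|
| Choices for $\mathbf G$ | 1 | 2 | 2 | 2 | 3 | 3 | 4 | 4 |
| Choices for $\mathbf{It}$ and $\mathbf{Td}$ | 14 | 12 | 6 | 3 | 3 | 2 | 1 | 1 |

The column products sum to $79$, so there are $79+9=88$ admissible sets. ∎

Finally, we recover all pairwise relations and see that combining learners two at a time does not explain the diagram.

**Corollary 17.** *For the criteria of Figure 1, $I\subseteq J$ holds if and only if $I\le J$. Moreover, (L4) does not follow from all valid inclusions of the form $I_1\cap I_2\subseteq J$ taken together.*

*Proof.* For each $I$, the set $\{J\mid I\le J\}$ is admissible. This gives the first assertion.

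For the second, let $X$ be the upward closure of $\{\mathbf{TdBc}_W,\mathbf{ItEx}_R,\mathbf{SdEx}_\tau\}$. Removing any one of these three minimal elements leaves an admissible set. Any two members of $X$ lie in one of the three sets so obtained. By Theorem 16, $X$ is therefore closed under every valid inclusion $I_1\cap I_2\subseteq J$. But $\mathbf{ItEx}_\tau\notin X$, so $X$ violates (L4). ∎
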